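\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\fB}{\mathsf B}
\newcommand{\fA}{\mathsf A}
\newcommand{\lp}{\underline p}
\newcommand{\up}{\overline p}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title[The restless time-fractional double auction]{Price Formation and Liquidity Gaps in the Restless Time-Fractional Double Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Continuous double auction, Stigler--Luckock model, fractional Poisson process, restless queue, regenerative set}
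\subjclass[2020]{Primary 60K25, 60F17. Secondary 60G52, 91B26}

\begin{document}

\begin{abstract}
We study the two-sided continuous double auction of Stigler and Luckock when buy and sell orders arrive according to independent fractional Poisson processes. Orders have unit size and are never cancelled, and their limit prices are independent with positive continuous densities on $[0,1]$. With Poisson arrivals the bid--ask spread does not close. We prove that for any common index $\alpha<1$ it tends to zero in probability, and that the two quotes converge, in finite-dimensional distributions, to a single scale-invariant price process.

The market has a phase transition at $\alpha=1/2$. For $\alpha\le1/2$ the spread tends to zero almost surely and the limit price is continuous. For $1/2<\alpha<1$ macroscopic gaps keep opening in the book, and the limit price has no left limit on a set of times of Hausdorff dimension $2\alpha-1$. These times are identified exactly, in terms of two restless queues being empty together. For every common index, the realised variance of the mid-price up to time $t$ is $t^{\max\{2\alpha-1,0\}+o(1)}$ almost surely. A final example derives a square-root law for the initial price impact of a burst of orders that reverses the flow.
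\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and preliminaries}

A continuous double auction consists of two priority queues that serve each other. Buy orders wait in order of decreasing price and sell orders in order of increasing price, and an arrival on one side may remove the head of the opposite queue. A basic question is whether this mechanism produces a price, and how that price moves.

In the simplest model, due to Stigler \cite{Stigler} and Luckock \cite{Luckock}, orders arrive at Poisson times with independent limit prices. It does not produce a price. For equal rates and uniform limit prices, Kelly and Yudovina \cite{KY} proved that the best quotes keep fluctuating over the window $(0.218\ldots,0.782\ldots)$, and that bids below the window and asks above it are eventually never executed. Swart \cite{Swart} analyses this window for general supply and demand and stresses how illiquid the resulting market is. Per\v zina and Swart \cite{PS} add market makers to close it.

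Observed waiting times in markets are far from exponential \cite{RSM}. Together with the queueing description of auctions \cite{RAS}, this motivated Butt, Georgiou and Scalas \cite{BGS} to study queues with Mittag-Leffler inter-event times. In one of their models, now called \emph{restless} \cite{AC}, arrivals and services follow independent fractional Poisson processes (FPPs). Georgiou, Scalas and Vysotsky \cite{GSV} added priority classes by thinning the arrivals, and proposed the version with a continuum of classes as a prototype of one side of an auction. They showed that if arrivals have a larger index than services, then the best ask converges in probability to the lowest possible price.

Here we treat both sides of the auction, including the critical case of equal indices. As with queues, it matters how the model is made fractional. If a single FPP is thinned into buys and sells, the sequence of books is the same as in the Poisson model. If each side has its own FPP, as in the restless queue, the market behaves quite differently.

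\subsection{Contributions and summary of results}
Throughout, orders have unit size, there are no cancellations or market orders, and limit prices have positive continuous densities. When the two FPPs have a common index $\alpha$, we find three regimes, whatever the rates and the densities.

\begin{center}
\begin{tabular}{l|l|l|l}
 & spread tends to $0$ & limit price & realised variance\\ \hline
$0<\alpha\le\frac12$ & almost surely & continuous & $t^{o(1)}$\\
$\frac12<\alpha<1$ & in probability only & not c\`adl\`ag & $t^{2\alpha-1+o(1)}$\\
$\alpha=1$ (Poisson) & no & none & $t^{1+o(1)}$
\end{tabular}
\end{center}

Our first contribution is a fluid limit for the whole book. It holds whenever the rescaled order counts converge to continuous functions with mutually singular increments, as they do for $\alpha<1$. The limit is the unique solution of a free boundary problem, and the free boundary is the price.

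The second is an exact description of the times at which the limit book has a gap. Let each order flow feed a restless queue served by $K$ times the opposite flow. There is a gap if and only if, for some $K$, both queues are empty. The criterion does not involve the distribution of limit prices.

The third is the transition at $\alpha=1/2$, which we prove both for the limit price and, almost surely, for the original auction. The value $1/2$ is the classical threshold above which the ranges of two independent stable subordinators meet \cite{Hawkes,FFS,BertoinInt}. Meeting is only a necessary condition for a gap, since the two flows must also be comparable on all scales. We show that times with this property exist and have the full dimension $2\alpha-1$.

A transition to liquidity crises was found numerically by Fosset, Bouchaud and Benzaquen \cite{FBB}, in a model where the order flow reacts to past price changes. Our order flow has no feedback. Fluid limits were used for the Poisson auction in \cite{KY}, and our uniqueness proof is a continuous counterpart of their observation that one extra order changes the book by one order at all later times \cite[Lemma 3.1]{KY}. The idea of bounding the book by restless queues with thinned inputs comes from \cite{GSV}.

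{\bf Structure of the article:} The rest of this section contains background and the model. Section \ref{sec:results} states the results. Section \ref{sec:det} contains the proofs for given arrival times, and Section \ref{sec:frac} those for fractional Poisson arrivals. Section \ref{sec:example} is an example on price impact. Appendix \ref{app} lists the known results on regenerative sets and restless queues that we use. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Fractional Poisson processes}
Let $\theta\in(0,1]$ and $\lambda>0$. The process $N\sim\mathrm{FPP}(\theta,\lambda)$ counts the points $T_k=X_1+\dots+X_k$, $k\ge1$, where the $X_i$ are i.i.d.\ with $\P(X_1>x)=E_\theta(-(\lambda x)^\theta)$ and $E_\theta$ is the Mittag-Leffler function. For $\theta=1$ it is a Poisson process. For $\theta<1$ we have $\P(X_1>x)\sim cx^{-\theta}$, and $k^{-1/\theta}T_k$ converges in law to a stable variable with support $[0,\infty)$. In all cases
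\begin{equation}\label{eq:renewal}
\sum_{k\ge1}\P(T_k\in dx)=\frac{\lambda^\theta x^{\theta-1}}{\Gamma(\theta)}\,dx .
\end{equation}
Markov's inequality gives $\P(N(t)\ge k)\le Ct^\theta/k$ and $\P(N(t)<k)\le k\,\E\min\{X_1/t,1\}\le Ckt^{-\theta}$. By the Borel--Cantelli lemma along powers of $2$,
\begin{equation}\label{eq:growth}
\log N(t)/\log t\longrightarrow\theta\qquad\text{a.s.}
\end{equation}

\subsection{Time change}
A \emph{clock} is a continuous non-decreasing function $y$ on $[0,\infty)$ with $y(0)=0$. We identify it with the measure $dy$ and write $y(s,t]=y(t)-y(s)$.

The inverse $Y_\theta$ of a standard $\theta$-stable subordinator is a random clock, with $Y_1(t)=t$. It has moments of all orders and satisfies $Y_\theta(u\,\cdot)\stackrel d=u^\theta Y_\theta$. If $\Pi$ is an independent Poisson process of rate $1$, then by \cite{MNV}
\begin{equation}\label{eq:timechange}
\Pi(\lambda^\theta Y_\theta(\cdot))\sim\mathrm{FPP}(\theta,\lambda).
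\end{equation}

For a c\`adl\`ag function $F$ with $F(0)=0$, the Skorokhod reflection is
\[
\Phi(F)(t)=\sup_{0\le s\le t}\,(F(t)-F(s)).
\]
The restless queue with arrivals $N$ and services $N'$ is $\Phi(N-N')$.

\subsection{The two-sided auction model}
Buy orders arrive at the jumps of $N^+\sim\mathrm{FPP}(\alpha,\lambda)$, and sell orders at the jumps of an independent $N^-\sim\mathrm{FPP}(\beta,\mu)$. Each order has a limit price, independent of everything else, with density $f_+$ for buys and $f_-$ for sells. The densities are continuous on $[0,1]$ and satisfy $1/C_0\le f_\pm\le C_0$. The demand and supply functions are
\[
D(x)=\int_x^1f_+(z)\,dz,\qquad S(x)=\int_0^xf_-(z)\,dz .
\]

The book consists of the counting measures $B_t$ of waiting buy orders (bids) and $A_t$ of waiting sell orders (asks). It is empty at time $0$. Let $b(t)$ be the highest bid and $a(t)$ the lowest ask, with $b(t)=0$ if there are no bids and $a(t)=1$ if there are no asks. A buy order with limit above $a(t-)$ is executed and removes the lowest ask. Any other buy order joins the bids. Symmetrically, a sell order with limit below $b(t-)$ removes the highest bid, and any other sell order joins the asks.

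The \emph{spread} is $a(t)-b(t)>0$ and the \emph{mid-price} is $m(t)=(a(t)+b(t))/2$. For $\eps>0$ and $q\ge1$ put
\[
J_\eps(t)=\#\{s\le t:|m(s)-m(s-)|\ge\eps\},\qquad V_q(t)=\sum_{s\le t}|m(s)-m(s-)|^q .
\]
Thus $V_2$ is the realised variance.

\section{Results}\label{sec:results}

\subsection{The spread and the volatility}

\begin{theorem}[Phase diagram]\label{thm:phase}
Let $\alpha,\beta\in(0,1]$ and $\lambda,\mu>0$.
\begin{enumerate}
\item If $\alpha\ne\beta$, or if $\alpha=\beta\le1/2$, then $a(t)-b(t)\to0$ a.s. Both quotes tend to $1$ if $\alpha>\beta$, and to $0$ if $\alpha<\beta$.
\item If $\alpha=\beta>1/2$, then for every $\kappa\in(0,2\alpha-1)$ there is a non-random $\eps>0$ such that a.s.\ $J_\eps(t)\ge t^\kappa$ for all large $t$. In particular $\varlimsup_{t\to\infty}(a(t)-b(t))\ge2\eps$ a.s.
\item If $\alpha=\beta$, then for every $q\ge1$,
\[
\lim_{t\to\infty}\frac{\log V_q(t)}{\log t}=\max\{2\alpha-1,0\}\qquad\text{a.s.}
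\]
\end{enumerate}
\end{theorem}

Since $J_\eps\le V_1/\eps$, part (3) shows that the exponent $2\alpha-1$ in part (2) is optimal.

\subsection{The fluid book}
Let $y^+,y^-$ be clocks and $y=y^++y^-$. For a weakly continuous family $(\fB_t,\fA_t)_{t\ge0}$ of pairs of finite non-negative measures on $[0,1]$, put
\[
\lp(t)=\max(\supp\fB_t\cup\{0\}),\qquad\up(t)=\min(\supp\fA_t\cup\{1\}).
\]
The function $\lp$ is lower semicontinuous and $\up$ is upper semicontinuous. There is a \emph{gap} at time $t$ if $\lp(t)<\up(t)$. If $\lp(t)=\up(t)$, the common value is the \emph{price} $p(t)$.

We call the family a \emph{fluid book} driven by $(y^+,y^-)$ if $\lp\le\up$ everywhere, with equality $dy$-almost everywhere, and for all $t$,
\begin{equation}\label{eq:fluid}
\begin{aligned}
\fB_t(dx)&=f_+(x)\,y^+\{s\le t:p(s)>x\}\,dx-\int_0^tS(p(s))\,\delta_{p(s)}(dx)\,dy^-(s),\\
\fA_t(dx)&=f_-(x)\,y^-\{s\le t:p(s)<x\}\,dx-\int_0^tD(p(s))\,\delta_{p(s)}(dx)\,dy^+(s).
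\end{aligned}
\end{equation}

For $K\ge1$ define
\[
W_K=\max\{\Phi(y^+-Ky^-),\ \Phi(y^--Ky^+)\},\quad G_K=\{t:W_K(t)=0\},\quad G=\bigcup_{K}G_K .
\]
So $G_K$ is the set of times at which two fluid restless queues are both empty. Equivalently, $t\in G_K$ if and only if
\begin{equation}\label{eq:balanced}
K^{-1}y^-(s,t]\le y^+(s,t]\le Ky^-(s,t]\qquad\text{for all }s\le t .
\end{equation}
We call the times in $G$ \emph{balanced}.

\begin{theorem}[Fluid limit and gap criterion]\label{thm:fluid}
Let $y^+,y^-$ be clocks with $dy^+\perp dy^-$.
\begin{enumerate}
\item There is exactly one fluid book driven by $(y^+,y^-)$.
\item It has a gap at time $t$ if and only if $t\in G$. The price is a continuous function on $[0,\infty)\setminus G$.
\item Let $N_n^\pm$ be deterministic counting functions without simultaneous orders. Suppose that $\nu_n\to\infty$ and $N_n^\pm/\nu_n\to y^\pm$ locally uniformly. Then the auctions driven by $N_n^\pm$ satisfy
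\[
\nu_n^{-1}(B^n_t,A^n_t)\longrightarrow(\fB_t,\fA_t)
\]
in probability, locally uniformly in $t$, for the weak topology. Their quotes $b_n$ and $a_n$ converge to $p$ in probability, uniformly on compact subsets of $[0,\infty)\setminus G$.
\end{enumerate}
\end{theorem}

Singularity cannot be dropped; see Remark \ref{rem:singular}. The next result expresses the book through the past of the price.

\begin{proposition}\label{prop:shape}
In the setting of Theorem \ref{thm:fluid},
\begin{equation}\label{eq:shape}
\begin{aligned}
\fB_t(dx)&=f_+(x)\,y^+\Big\{s\le t:\min_{[s,t]}\lp>x\Big\}\,dx,\\
\fA_t(dx)&=f_-(x)\,y^-\Big\{s\le t:\max_{[s,t]}\up<x\Big\}\,dx,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:walras}
\int_0^tD\Big(\min_{[s,t]}\lp\Big)\,dy^+(s)=\int_0^tS\Big(\max_{[s,t]}\up\Big)\,dy^-(s).
\end{equation}
If $y^+(t)>0$ then $\lp(t)>0$, and if $y^-(t)>0$ then $\up(t)<1$.
\end{proposition}

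Equation \eqref{eq:walras} is a path-dependent form of the condition that demand equals supply. Each trader is counted at the most favourable price seen since their arrival.

\subsection{The price process of the fractional auction}
In this subsection $\alpha=\beta\in(0,1)$, and
\begin{equation}\label{eq:clocks}
y^+=\lambda^\alpha Y_\alpha,\qquad y^-=\mu^\alpha\widetilde Y_\alpha,
\end{equation}
where $Y_\alpha,\widetilde Y_\alpha$ are independent inverse $\alpha$-stable subordinators.

\begin{theorem}[Scaling limit]\label{thm:price}
The clocks \eqref{eq:clocks} are a.s.\ mutually singular. Let $(\fB,\fA)$ be their fluid book and $p$ its price.
\begin{enumerate}
\item As $u\to\infty$, the process $u^{-\alpha}(B_{u\cdot},A_{u\cdot})$ converges weakly to $(\fB,\fA)$ in the topology $J_1$, and
\[
\{(b(ut),a(ut))\}_{t>0}\longrightarrow\{(p(t),p(t))\}_{t>0}
\]
in finite-dimensional distributions. In particular $a(t)-b(t)\to0$ in probability.
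\item For every $u>0$, $p(u\,\cdot)\stackrel d=p$. Moreover $0<p(1)<1$ a.s., and $0<\P(p(1)<x)<1$ for all $x\in(0,1)$.
\item In the original auction, a.s.\ every order is eventually executed.
\end{enumerate}
\end{theorem}

\begin{theorem}[Regularity of the price]\label{thm:reg}
\leavevmode
\begin{enumerate}
\item Let $\alpha\le1/2$. Then a.s.\ there is no gap at any positive time, and $p$ is continuous and piecewise monotone on every interval $[t_1,t_2]\subset(0,\infty)$. On such an interval the convergence of the quotes holds in $J_1$.
\item Let $1/2<\alpha<1$. Then a.s.\ the set $G$ of gap times has Hausdorff dimension $2\alpha-1$, and at every positive $t\in G$,
\begin{equation}\label{eq:osc}
\varliminf_{s\uparrow t,\ s\notin G}p(s)=\lp(t)<\up(t)=\varlimsup_{s\uparrow t,\ s\notin G}p(s).
\end{equation}
For no $0<t_1<t_2$ do the rescaled quotes converge weakly in $D[t_1,t_2]$, in either $J_1$ or $M_1$.
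\end{enumerate}
\end{theorem}

\begin{remark}
For $1/2<\alpha<1$ the market is liquid at a typical time $t$: the spread is small and the book holds on the order of $t^\alpha$ orders. Nevertheless, a single order moves the mid-price by a fixed amount infinitely often. By \eqref{eq:osc}, just before each gap time the limit price crosses every compact subinterval of the gap infinitely many times.
\end{remark}

\section{Proofs for given arrival times}\label{sec:det}

In this section the arrival times are deterministic and only the limit prices are random.

\subsection{Two bounds on the book}
Let $N^\pm_{l,r}$ count the orders of each type with limit in $(l,r)$, and define the restless queues
\[
Q^+_{l,r}=\Phi(N^+_{l,r}-N^-_{0,l}),\qquad Q^-_{l,r}=\Phi(N^-_{l,r}-N^+_{r,1}).
\]
We write $B_t(l,r)$ for the mass of the open interval $(l,r)$. In the next two proofs the book is indexed by the number of orders received.

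\begin{lemma}\label{lem:queues}
For $0<l<r<1$, at all times,
\begin{gather*}
B(l,1)\le Q^+_{l,1},\qquad A(0,r)\le Q^-_{0,r},\\
\min\{B(l,1),A(0,r)\}\le\max\{Q^+_{l,r},Q^-_{l,r}\}.
\end{gather*}
\end{lemma}

\begin{proof}
Suppose the minimum is positive after order $n$, and let $j<n$ be the last index at which it vanishes. By symmetry assume $B_j(l,1)=0$. After each of the orders $j+1,\dots,n$ we have $l<b<a<r$. So any of these orders that increases $B(l,1)$ is a buy with limit in $(l,r)$. Order $j+1$ is a buy, and each of the later sells with limit below $l$ removes a bid above $l$. Hence $B_n(l,1)$ is at most the increment of $N^+_{l,r}-N^-_{0,l}$ over these orders, which is at most $Q^+_{l,r}$.

The first two bounds follow in the same way, starting from the last zero of $B(l,1)$ or of $A(0,r)$.
\end{proof}

In the other direction, a flow that is mostly of one type fills every price interval.

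\begin{lemma}\label{lem:fill}
Let $I=(l,r)$ with $0<l<r<1$. There are $c_I\in(0,1)$ and $C_I$ such that the following holds for every sequence of order types and all $0\le j<n$. If the orders $j+1,\dots,n$ consist of $v$ orders of one type and at most $c_Iv$ of the other, then
\[
\P\big((B_n+A_n)(I)<c_Iv\big)\le C_Ie^{-c_Iv}.
\]
\end{lemma}

\begin{proof}
By symmetry, suppose there are $v$ buys and $w\le c_Iv$ sells. We may assume that $v$ is large. Fix $x\in I$ and put
\[
\rho=\min\{D(l)-D(x),\,D(x),\,S(r)-S(x)\},\quad k=\lceil\rho v/4\rceil,\quad v'=\lfloor\rho^2v/16\rfloor .
\]
Choose $i\in(j,n)$ so that the orders $i+1,\dots,n$ include exactly $v'$ buys. By Chernoff's bound, the following all hold outside an event of probability $Ce^{-cv}$.
\begin{enumerate}
\item[(a)] At least $k$ buys among the orders $j+1,\dots,i$ have limit above $x$.
\item[(b)] At least $\rho v'/2$ buys among the orders $i+1,\dots,n$ have limit in $(l,x)$.
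\item[(c)] If the orders $1,\dots,i$ include at least $k$ sells, then at least $\rho k/2$ of the last $k$ of these sells have limit in $(x,r)$.
\end{enumerate}

Suppose first that $A(0,x)=0$ at some index in $[j,i]$. From then until $n$, at most $w$ asks below $x$ appear. So all but at most $w$ of the buys in (b) join the book, and at most $w$ of these are later removed. Hence $B_n(l,x)\ge\rho v'/2-2w$.

Otherwise, let $g<j$ be the last index before $j$ with $A_g(0,x)=0$. The lowest ask is below $x$ after each of the orders $g+1,\dots,i$. Each buy in (a) therefore removes an ask below $x$, and this ask arrived after $g$. So the last $k$ sells up to index $i$ all arrived after $g$. Those with limit in $(x,r)$ joined the book and are still there at index $i$. By (c), $A_i(x,r)\ge\rho^2v/8$. Only $v'$ buys follow, so $A_n(x,r)\ge\rho^2v/16$.

Both lower bounds exceed $c_Iv$ if $c_I$ is small enough.
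\end{proof}

\subsection{The fluid limit}

\begin{proof}[Proof of Theorem \ref{thm:fluid}]
Take $N_n^\pm$ as in part (3). Such sequences exist for any pair of clocks. Write $y_n^\pm=N_n^\pm/\nu_n$.

\emph{Step 1: limit points.} For $\phi\in C[0,1]$,
\begin{equation}\label{eq:mart}
\begin{aligned}
\frac1{\nu_n}\int\phi\,dB^n_t={}&\int_0^t\!\int_0^{a_n(s-)}\!\phi f_+\,dx\,dy_n^+(s)\\
&-\int_0^t(\phi S)(b_n(s-))\,dy_n^-(s)+R^{n,\phi}_t ,
\end{aligned}
\end{equation}
where $R^{n,\phi}$ is a martingale. On a bounded time interval it has $O(\nu_n)$ increments, each of size $O(1/\nu_n)$. By Doob's inequality it tends to $0$ locally uniformly in probability. The same applies to the asks.

By a diagonal argument, every subsequence has a further subsequence along which the following hold a.s.
\begin{enumerate}
\item[(i)] These martingales tend to $0$ locally uniformly, for $\phi$ in a countable dense set.
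\item[(ii)] For rational $l<r$, the thinned counts $N^\pm_{l,r}$ of the $n$-th auction, divided by $\nu_n$, converge locally uniformly to $y^\pm\int_l^rf_\pm$.
\item[(iii)] For each rational interval $I$ as in Lemma \ref{lem:fill}, and all rational $s<t$ with
\begin{equation}\label{eq:unbal}
\min_\pm y^\pm(s,t]<c_I\max_\pm y^\pm(s,t],
\end{equation}
we have $\varliminf_n\nu_n^{-1}(B^n_t+A^n_t)(I)\ge c_I\max_\pm y^\pm(s,t]$.
\end{enumerate}
Fix such a subsequence and such an outcome. Each order changes the book by one unit of mass. By the Arzel\`a--Ascoli theorem the rescaled books are relatively compact for locally uniform convergence. Any limit point $(\fB,\fA)$ changes by at most $y(s,t]$ in total variation between times $s$ and $t$.

Pass to a subsequence converging to $(\fB,\fA)$. If $t_n\to t$, weak convergence gives
\begin{equation}\label{eq:sandwich}
\lp(t)\le\varliminf b_n(t_n)\le\varlimsup a_n(t_n)\le\up(t),
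\end{equation}
and the same holds for the left limits at $t_n$. In particular $\lp\le\up$.

\emph{Step 2: the gap times are the balanced times.} By (iii) and continuity in total variation, \eqref{eq:unbal} implies $(\fB_t+\fA_t)(\bar I)\ge c_I\max_\pm y^\pm(s,t]>0$ for all real $s<t$. If $t\notin G$, then for every $I$ some $s$ satisfies \eqref{eq:unbal}. Every interval then has positive mass, so there is no gap.

Now let $t\in G_K$, and suppose there is no gap. If $0<p(t)<1$, choose rational $l<p(t)<r$ so close to $p(t)$ that
\[
K(D(l)-D(r))\le S(l),\qquad K(S(r)-S(l))\le D(r).
\]
By (ii) and \eqref{eq:balanced},
\[
\nu_n^{-1}Q^+_{l,r}(t)\to\Phi\big((D(l)-D(r))y^+-S(l)y^-\big)(t)=0,
\]
and likewise for $Q^-_{l,r}$. Lemma \ref{lem:queues} gives $\min\{\fB_t(l,1],\fA_t[0,r)\}=0$, contradicting $l<p(t)<r$. If $p(t)=0$, the bound $A(0,r)\le Q^-_{0,r}$ with $KS(r)\le D(r)$ gives $\fA_t[0,r)=0$, again a contradiction. The case $p(t)=1$ is symmetric.

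\emph{Step 3: limit points are fluid books.} Write $y^+=\varphi\circ y$ with $\varphi$ Lipschitz. Singularity means that $\varphi'(y(t))\in\{0,1\}$ for $dy$-a.e.\ $t$. If $t\in G_K$, the left difference quotients of $\varphi$ at $y(t)$ lie in $[\frac1{K+1},\frac K{K+1}]$. Hence $G$ is $dy$-null.

By Step 2 and \eqref{eq:sandwich}, for $dy$-a.e.\ $s$ both $a_n(s_n-)$ and $b_n(s_n-)$ tend to $p(s)$ whenever $s_n\to s$. Also $dy_n^\pm\to dy^\pm$ weakly on $[0,t]$. The extended continuous mapping theorem lets us pass to the limit in \eqref{eq:mart} and its analogue for asks, which yields \eqref{eq:fluid}.

\emph{Step 4: uniqueness.} Let $(\fB,\fA)$ and $(\fB',\fA')$ be fluid books with prices $p$ and $p'$. Partition $[0,1]$ into finitely many intervals $I_k$ of length at most $\delta$. Choose the division points so that $p$ and $p'$ avoid them $dy$-a.e. Put
\[
\Delta(t)=\sum_k\big(|\fB_t(I_k)-\fB'_t(I_k)|+|\fA_t(I_k)-\fA'_t(I_k)|\big).
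\]
A continuous function $F$ of bounded variation satisfies $d|F|=\sgn(F)\,dF$. So \eqref{eq:fluid} gives $d\Delta=\Gamma^+dy^++\Gamma^-dy^-$, and we now bound $\Gamma^+(s)$.

We may suppose that $p=p(s)\le p'=p'(s)$, with $p\in I_k$ and $p'\in I_{k'}$. Let $e_i=\sgn(\fA_s(I_i)-\fA'_s(I_i))$. The bids contribute at most $\int_p^{p'}f_+$, so
\[
\Gamma^+(s)\le\big(D(p)-D(p')\big)-e_kD(p)+e_{k'}D(p').
\]
If $k=k'$, this is at most $2C_0\delta$. If $k\ne k'$, then $\fA'_s(I_k)=0$. On the other hand $\fA_s(I_k)>0$, because $p=\min\supp\fA_s$ is not the right endpoint of $I_k$. So $e_k=1$ and $\Gamma^+(s)\le0$.

The same bound holds for $\Gamma^-$, so $\Delta(t)\le2C_0\delta\,y(t)$. Letting $\delta\to0$ shows that the two books coincide.

All limit points in Step 1 are therefore equal to the unique fluid book. Thus every subsequence has a further subsequence converging a.s.\ to it, which gives convergence in probability. Continuity of $p$ off $G$ follows from the semicontinuity of $\lp$ and $\up$. Uniform convergence of the quotes then follows from \eqref{eq:sandwich}.
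\end{proof}

\begin{remark}\label{rem:singular}
Steps 1 and 2 do not use singularity. If the clocks are not mutually singular, then $0<\varphi'(y(t))<1$ on a set of positive $dy$-measure, and all such $t$ are balanced. Every limit point in Step 1 then has a gap on a set of positive $dy$-measure. So singularity is exactly the condition for the limit book to have a price almost everywhere.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
By \eqref{eq:fluid}, $\fB_t$ and $\fA_t$ have bounded densities. Fix $t$ and put
\[
g(x)=\max\{s\le t:\lp(s)\le x\},\qquad h(x)=y^+(g(x),t].
\]
Apply \eqref{eq:fluid} between the times $g(x)$ and $t$. Since $\fB_{g(x)}(x,1]=0$, the density of $\fB_t$ is at most $h(x)f_+$ on $(x,1]$. Since $p>x$ a.e.\ on $(g(x),t]$, it is at least $h(x)f_+$ on $[0,x]$. The function $h$ is monotone, so the density equals $hf_+$ almost everywhere. This is the first formula in \eqref{eq:shape}, and the second is symmetric.

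Equations \eqref{eq:fluid} give $\fB_t[0,1]-\fA_t[0,1]=y^+(t)-y^-(t)$. Substituting \eqref{eq:shape} and using Fubini's theorem gives \eqref{eq:walras}.

Finally, let $y^+(t)>0$. Since $\fA_t\{0\}\ge0$, we have $p>0$ $dy^+$-a.e.\ on $[0,t]$. Integrating $1/S$ against \eqref{eq:fluid},
\[
\int_x^1\frac{\fB_t(dz)}{S(z)}\ge\int_0^t\int_x^{\max\{x,p(s)\}}\frac{f_+(z)}{S(z)}\,dz\,dy^+(s)-y^-(t).
\]
The right side tends to infinity as $x\downarrow0$, because $S(z)\le C_0z$. So $\lp(t)>0$. The claim for $\up$ is symmetric.
\end{proof}

\section{Proofs for the fractional auction}\label{sec:frac}

When $\alpha=\beta$ we use the clocks \eqref{eq:clocks}. By \eqref{eq:timechange} we may assume that, given the clocks, the buy and sell orders form independent Poisson point processes with intensities $dy^\pm(t)f_\pm(x)\,dx$.

\subsection{The scaling limit}
Let $\alpha=\beta<1$. The sets $\cR^\pm=\supp dy^\pm$ are independent $\alpha$-stable sets (see Appendix \ref{app}). Put $\cZ=\cR^+\cap\cR^-$.

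A fixed positive time a.s.\ does not belong to $\cR^+$. By Fubini's theorem $y^-(\cR^+)=0$ a.s., so the clocks are mutually singular. For the same reason, a.s.\ no endpoint of a complementary interval of one set belongs to the other. Therefore
\begin{equation}\label{eq:twosided}
y^\pm(s,t]>0\ \text{ and }\ y^\pm(t,s']>0\qquad\text{for all }t\in\cZ\setminus\{0\}\text{ and }s<t<s'.
\end{equation}
The second inequality also holds at $t=0$.

It follows that
\begin{equation}\label{eq:GZ}
G\subset\cZ\qquad\text{a.s.}
\end{equation}
Indeed, let $t\in G$ be positive and put $g=\min\{s:y(s,t]=0\}>0$. By \eqref{eq:balanced}, both $y^+(s,g]$ and $y^-(s,g]$ are positive for all $s<g$. So $g\in\cZ$, and \eqref{eq:twosided} forces $g=t$.

\begin{proof}[Proof of Theorem \ref{thm:price}]
By \eqref{eq:timechange} and self-similarity, the pair $N^\pm(u\,\cdot)$ has the law of $\Pi^\pm(u^\alpha y^\pm(\cdot))$, where $\Pi^\pm$ are independent Poisson processes of rate $1$. After division by $u^\alpha$, these converge a.s.\ locally uniformly to $y^\pm$. Apply Theorem \ref{thm:fluid} conditionally on $y^\pm$ and $\Pi^\pm$. By \eqref{eq:GZ}, a fixed positive time is a.s.\ not in $G$. This proves (1).

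The family $u^{-\alpha}(\fB_{u\cdot},\fA_{u\cdot})$ is the fluid book of the clocks $u^{-\alpha}y^\pm(u\,\cdot)$, and its price is $p(u\,\cdot)$. This gives scale invariance. Proposition \ref{prop:shape} gives $0<p(1)<1$.

For $x\in(0,1)$, the event
\[
\{y^+(\tfrac12,1]=0,\ S(x)\,y^-(\tfrac12,1]>y^+(1)\}
\]
has positive probability. On this event $\lp$ is non-increasing on $[\frac12,1]$. If $p(1)\ge x$, then \eqref{eq:fluid} would give $\fB_1$ negative total mass. So $\P(p(1)<x)>0$, and by symmetry $\P(p(1)>x)>0$. This proves (2).

By Theorem \ref{thm:GSV}, for each rational $x\in(0,1)$ the queue $Q^+_{x,1}$ is empty at arbitrarily large times. By Lemma \ref{lem:queues} there are no bids above $x$ at those times. The same argument applies to asks, which proves (3).
\end{proof}

\subsection{Balanced times}
Let $1/2<\alpha<1$ and $\gamma=2\alpha-1$. By Theorem \ref{thm:sets}, $\cZ$ is a $\gamma$-stable set.

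The pair of clocks regenerates at every finite stopping time $\sigma\in\cZ$ of its usual augmented filtration $(\mathcal F_t)$. That is, the pair $y^\pm(\sigma,\sigma+\cdot\,]$ is independent of $\mathcal F_\sigma$ and has the law of $(y^+,y^-)$. To see this, condition on the whole of $y^-$ and use \eqref{eq:twosided} and the regenerative property of $y^+$. The shifted $y^+$ is then a copy of $y^+$, independent of $\mathcal F_\sigma$ and $y^-$ jointly. Exchanging the roles of the clocks gives the claim.

\begin{proposition}\label{prop:balanced}
Let $0<\kappa<\gamma$. If $K$ is large enough, then
\[
\tau=\inf(G_K\cap[1,\infty))\quad\text{satisfies}\quad\E\tau^\kappa<\infty .
\]
\end{proposition}

\begin{proof}
Let $d=\min(\cZ\cap[1,\infty))$. Then $\P(d>x)\le Cx^{-\gamma}$, so $\E d^\kappa<\infty$. For any $\eta\in(0,1)$, self-similarity gives
\[
\P(y(d)>x)\le\P(d>x^{(1-\eta)/\alpha})+\P(y(1)>x^\eta).
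\]
Taking $\eta$ small shows that $\E\,y(d)^{\kappa/\alpha}<\infty$.

Start both fluid queues from $1$ and run them until time $d$. Their contents are then at most
\[
M_K=\max_\pm\max\big\{K^{-1},\ 1+y^\pm(d)-Ky^\mp(d),\ \Phi(y^\pm-Ky^\mp)(d)\big\}\le1+y(d).
\]
We claim that $M_K\to0$ a.s.\ as $K\to\infty$. Only the last term needs attention. Given $\eps>0$, choose $s_0<d$ with $y(s_0,d]<\eps$. Times $s\ge s_0$ contribute at most $\eps$ to the supremum defining $\Phi$. Times $s<s_0$ contribute at most $y(d)-Ky^\mp(s_0,d]$, which is negative for large $K$ by \eqref{eq:twosided}. This proves the claim. By dominated convergence, $\E M_K^{\kappa/\alpha}<1$ for large $K$.

Fix such a $K$, and put $\sigma_0=0$ and $q_0=1$. Suppose that $\sigma_j\in\cZ$ is a stopping time, that $q_j>0$ is $\mathcal F_{\sigma_j}$-measurable, and that $W_K(\sigma_j)\le q_j$. The clocks
\[
t\mapsto q_j^{-1}\,y^\pm(\sigma_j,\sigma_j+q_j^{1/\alpha}t]
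\]
are a copy of $(y^+,y^-)$ independent of $\mathcal F_{\sigma_j}$. Let $(d_j,M^{(j)})$ be the pair $(d,M_K)$ computed from them, and put
\[
\sigma_{j+1}=\sigma_j+q_j^{1/\alpha}d_j,\qquad q_{j+1}=q_jM^{(j)}.
\]
Then $\sigma_{j+1}\in\cZ$ and $W_K(\sigma_{j+1})\le q_{j+1}$, so the construction continues.

The pairs $(d_j,M^{(j)})$ are i.i.d. Since $\kappa<1$, the limit $\sigma_\infty=\lim_j\sigma_j$ satisfies
\[
\E\sigma_\infty^\kappa\le\E d^\kappa\sum_{j\ge0}\big(\E M_K^{\kappa/\alpha}\big)^j<\infty .
\]
Also $\sum_j\E q_j^{\kappa/\alpha}<\infty$, so $q_j\to0$ a.s. By continuity, $W_K(\sigma_\infty)=0$. As $\sigma_\infty\ge d_0\ge1$, we conclude that $\tau\le\sigma_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
(1) If $\alpha\le1/2$, then $\cZ=\{0\}$ by Theorem \ref{thm:sets}, so $G=\{0\}$ by \eqref{eq:GZ}. Theorem \ref{thm:fluid} gives continuity of $p$. In the coupling used for Theorem \ref{thm:price}, it also gives uniform convergence of the quotes on $[t_1,t_2]$.

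The compact sets $\cR^\pm\cap[t_1,t_2]$ are disjoint. So $[t_1,t_2]$ splits into finitely many intervals, on each of which one clock is constant. On each of these $\fA_t$ is monotone in $t$ by \eqref{eq:fluid}, and hence so is $p=\up$.

(2) Take $\kappa$ and $K$ as in Proposition \ref{prop:balanced}. The set $G_K$ is the zero set of a continuous adapted process, it contains $0$, and its law is scale invariant. If $\sigma\in G_K$ is a finite stopping time, then $W_K(\sigma+\cdot)$ is the process $W_K$ of the shifted clocks. Since $\sigma\in\cZ$, the set $G_K$ is regenerative.

By scaling, the first point of $G_K$ in $[\eps,\infty)$ has the law of $\eps\tau$, so $0$ is not isolated. Regeneration at the first point after each rational time then shows that no point is isolated. By Theorem \ref{thm:sets}, $G_K$ is a $\gamma_K$-stable set for some $\gamma_K$. Thus $\P(\tau>x)\asymp x^{-\gamma_K}$, and $\E\tau^\kappa<\infty$ forces $\gamma_K\ge\kappa$. Hence
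\[
\kappa\le\dim G_K\le\dim G\le\dim\cZ=\gamma .
\]
Letting $\kappa\uparrow\gamma$ gives the dimension.

Let $t\in G$ be positive. The lower limit in \eqref{eq:osc} is at least $\lp(t)$ by lower semicontinuity. Suppose it exceeds some $x>\lp(t)$. Then $p>x$ a.e.\ on an interval $(s,t)$. By \eqref{eq:fluid} and \eqref{eq:twosided}, $\fB_t$ has density at least $f_+\,y^+(s,t]>0$ on $[0,x]$, contradicting $\lp(t)<x$. The upper limit is symmetric, and the strict inequality is Theorem \ref{thm:fluid}(2).

A stable set meets $(t_1,t_2)$ with positive probability. Any fixed countable dense set of positive times a.s.\ avoids $G$, and \eqref{eq:osc} holds along it because $p$ is continuous off $G$. So no c\`adl\`ag process on $[t_1,t_2]$ has the finite-dimensional distributions of $p$ on a dense set of times. A weak limit of the quotes in $J_1$ or $M_1$ would be such a process.
\end{proof}

\subsection{Large price jumps}

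\begin{proof}[Proof of Theorem \ref{thm:phase}(2)]
Choose $\kappa'\in(\kappa,2\alpha-1)$. If $\alpha<1$, take $K$ from Proposition \ref{prop:balanced} with exponent $\kappa'$. If $\alpha=1$, take $K=\max\{\lambda/\mu,\mu/\lambda\}$, so that $G_K=[0,\infty)$. Put
\[
\tau_0=0,\qquad\tau_{k+1}=\min(G_K\cap[\tau_k+1,\infty)).
\]
The clock increments and the orders in the intervals $(\tau_k,\tau_{k+1}]$ form i.i.d.\ blocks. By subadditivity and the law of large numbers,
\begin{equation}\label{eq:tauk}
\tau_k^{\kappa'}\le\sum_{i\le k}(\tau_i-\tau_{i-1})^{\kappa'}=O(k)\qquad\text{a.s.}
\end{equation}

\emph{Step 1: the comparison queues are short.} Following Loynes \cite{Loynes}, extend the i.i.d.\ blocks to all $k\in\mathbb Z$. Let $\bar Q^\pm_{l,r}\ge Q^\pm_{l,r}$ be the queues in which the supremum defining $\Phi$ runs over the whole infinite past. Inequality \eqref{eq:balanced} holds at $t=\tau_k$ for all $s\in(-\infty,t]$, because it holds at the right end of each block.

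Condition on the clocks and read the orders backwards from $\tau_k$. With $\rho_1=D(l)-D(r)$ and $\rho_2=S(l)$, inequality \eqref{eq:balanced} shows that $\bar Q^+_{l,r}(\tau_k)$ is stochastically dominated by
\[
\sup_{v\ge0}\big(\Pi(K\rho_1v)-\Pi'(\rho_2v)\big),
\]
where $\Pi,\Pi'$ are independent Poisson processes of rate $1$. By the gambler's ruin formula,
\[
\P(\bar Q^+_{l,r}(\tau_k)\ge2)\le(K\rho_1/\rho_2)^2 .
\]
The symmetric bound holds for $\bar Q^-_{l,r}$.

Let $0<4\delta\le\eta<1/2$. Consider the queues $\bar Q^+_{1-\eta,1}$ and $\bar Q^-_{0,\eta}$, together with $\bar Q^\pm_{l,r}$ for all intervals
\[
(l,r)=(i\delta,(i+2)\delta)\subset[\eta/2,1-\eta/2],\qquad i\in\mathbb N .
\]
Let $F_k$ be the event that all of them are at most $1$ at time $\tau_k$. Then
\[
1-\P(F_k)\le2\Big(\frac{KC_0^2\eta}{1-\eta}\Big)^2+\frac2\delta\Big(\frac{4KC_0^2\delta}{\eta}\Big)^2\le\frac12
\]
if we choose first $\eta$ and then $\delta$ small enough. By the ergodic theorem, $F_k$ occurs a.s.\ for a set of $k$ of density at least $1/2$.

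\emph{Step 2: the book is thin.} At time $\tau_k$, let $b_2$ be the second highest bid and $a_2$ the second lowest ask, with the values $0$ and $1$ if they do not exist. We claim that $a_2-b_2\ge\delta$ on $F_k$.

On $F_k$, Lemma \ref{lem:queues} gives $b_2\le1-\eta$ and $a_2\ge\eta$. Suppose $a_2-b_2<\delta$, and choose $i$ with $i\delta<b_2\le(i+1)\delta$. Then $(l,r)=(i\delta,(i+2)\delta)$ is one of the intervals above, and it contains both $b_2$ and $a_2$. So $\min\{B(l,1),A(0,r)\}\ge2$, contradicting Lemma \ref{lem:queues}.

\emph{Step 3: a thin book jumps.} If $a_2-b_2\ge\delta$, then one of $a_2-a$, $b-b_2$ and $a-b$ is at least $\delta/3$. In these three cases consider, respectively, a buy with limit above $a$, a sell with limit below $b$, and a buy with limit in the upper half of $(b,a)$. Such an order moves $m$ by at least $\eps=\delta/12$. In each case the admissible limits form an interval of length at least $\delta/6$.

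The order flow starts afresh at $\tau_k$. So, given the first $k$ blocks and on the event $\{a_2-b_2\ge\delta\}$, with probability at least some $c>0$ the next order is of the required kind and arrives before $\tau_k+1$. The law of large numbers for bounded martingale differences gives
\[
\varliminf_{k\to\infty}J_\eps(\tau_k)/k\ge c/2\qquad\text{a.s.}
\]
With \eqref{eq:tauk}, this yields $J_\eps(t)\ge t^\kappa$ for large $t$.

Finally, an order changes only one quote. If it moves $m$ by at least $\eps$, the spread is at least $2\eps$ either just before or just after it.
\end{proof}

\subsection{Switches of the order flow}
Let $\alpha=\beta<1$ and number all orders chronologically. Call $n$ a \emph{switch} if orders $n$ and $n+1$ have different types. Its time is that of order $n$. A \emph{run} is a string of consecutive orders of the same type, not necessarily maximal.

\begin{proposition}\label{prop:switch}
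The following hold a.s.
\begin{enumerate}
\item The number of switches up to time $t$ is at most $t^{\max\{2\alpha-1,0\}+o(1)}$.
\item Let $\alpha\le1/2$ and $K\in\mathbb N$. For every sufficiently large switch $n$ there is a run, of some length $v\ge n^{1/8}$, whose last order has index in $[n-v/K,n]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T_i$ and $T'_j$ be the times of the buys and the sells, and let $X,X'$ be independent copies of their inter-arrival times. By symmetry we consider only switches from a buy to a sell. These correspond to pairs $(i,j)$ with
\begin{equation}\label{eq:switch}
T'_j<T_i<T'_{j+1}<T_{i+1}.
\end{equation}

Fix $\eta\in(0,1/2)$. Let $u$ be a large power of $2$, and put $L=\lfloor u^{\alpha/2}\rfloor$. The \emph{history} of a switch $n$ is the word formed by the types of the orders $n,n-1,\dots,n-L+1$. For a set $H$ of words of length $L$, let $Z_u(H)$ count the pairs with $i,j>L$ that satisfy \eqref{eq:switch}, have history in $H$, and satisfy
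\[
T_i\le2u,\qquad\min\{T_{i-L},T'_{j-L}\}>u^{1-\eta}.
\]
By \eqref{eq:growth}, a.s.\ for large $u$, every buy-to-sell switch with time in $(u,2u]$ and history in $H$ is counted by $Z_u(H)$, and its index is at most $u^{2\alpha}$.

\emph{Step 1: a first moment bound.} For $w>0$ define a random word $\omega^w$ of length $L$ as follows. Place a buy pointer at $0$ and a sell pointer at $w$. At each step, record the type of the smaller pointer and advance that pointer by a fresh inter-arrival time of its type.

The history of the pair $(i,j)$ is produced by this rule from $w=T_i-T'_j$ and the last $L$ inter-arrival times of each type, read backwards. These $2L$ variables are independent of $(T_{i-L},T'_{j-L})$, and their law does not depend on $(i,j)$. Fix their values and sum over $i$ and $j$. By \eqref{eq:renewal} and the restriction on $T_{i-L}$ and $T'_{j-L}$, the resulting intensity of $(T_i,T'_j)$ has density at most $Cu^{-2(1-\eta)(1-\alpha)}$. The two following inter-arrival times are independent of all this, and make \eqref{eq:switch} hold with probability $\P(w<X'<w+X)$. Hence
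\[
\E Z_u(H)\le Cu^{1-2(1-\eta)(1-\alpha)}\int_0^{2u}\P(w<X'<w+X)\,\P(\omega^w\in H)\,dw .
\]
Moreover,
\begin{align*}
\int_0^{2u}\P(w<X'<w+X)\,dw&\le\E\min\{X,X',2u\}\\
&\le C\int_0^{2u}(1+x)^{-2\alpha}dx\le Cu^{\max\{1-2\alpha,0\}}\log u .
\end{align*}
Therefore
\begin{equation}\label{eq:moment}
\E Z_u(H)\le Cu^{\max\{2\alpha-1,0\}+3\eta}\,\sup_{w>0}\P(\omega^w\in H).
\end{equation}
Take for $H$ the set of all words. By Markov's inequality and Borel--Cantelli, $Z_u(H)\le u^{\max\{2\alpha-1,0\}+4\eta}$ for large $u$. Since $\eta$ is arbitrary, this proves (1).

\emph{Step 2: histories without a long run are rare.} Now let $H$ be the set of words for which there are no $v\ge u^{\alpha/4}$ and $k'\le v/K$ such that the letters $k'+1,\dots,k'+v$ are equal. We show that
\begin{equation}\label{eq:persist}
\sup_{w>0}\P(\omega^w\in H)\le Cu^{-\theta},
\end{equation}
where $\theta>0$ may depend on $K$ but not on $\eta$.

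Condition on the first $k$ steps of the construction and put $z=k^{1/\alpha}$. Let $k'\ge k$ be the first step after which the pointers are at least $z$ apart. While they are closer than $z$, an increment larger than $2z$ separates them by at least $z$. Such an increment has probability at least $c/k$ at each step. So $k'\le2k$ with probability at least $1-e^{-c}$.

After step $k'$, the next $2Kk$ letters are equal provided that the next $2Kk$ increments of the smaller pointer sum to less than $z$. By the stable limit theorem this has probability bounded below uniformly in $k$.

Thus, whatever happened in the first $k$ steps, with probability at least some $c_K>0$ there is $k'\le2k$ such that the letters $k'+1,\dots,k'+2Kk$ are equal. This event is determined by the first $(2K+2)k$ steps, and it excludes $H$ if $k\ge u^{\alpha/4}$. Apply this with $k=\lceil u^{\alpha/4}\rceil(2K+2)^i$, $i=0,1,\dots$, as long as $(2K+2)k\le L$. There are at least $c\log u$ such trials, which proves \eqref{eq:persist}.

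If $\alpha\le1/2$, choose $\eta<\theta/3$. Then \eqref{eq:moment} is summable over powers of $2$, so a.s.\ $Z_u(H)=0$ for large $u$. Since $u^{\alpha/4}\ge n^{1/8}$ when $n\le u^{2\alpha}$, part (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}(1) and (3)]
Condition on the arrival times, and fix a rational interval $I$ as in Lemma \ref{lem:fill}.

If $\alpha>\beta$, then $N^-(t)/N^+(t)\to0$ by \eqref{eq:growth}. By Lemma \ref{lem:fill} with $j=0$ and Borel--Cantelli, $I$ eventually contains at least $c_IN^+(t)$ waiting orders. At most $N^-(t)$ of these are asks, so $I$ contains a bid. As $I$ is arbitrary, $b(t)\to1$. The case $\alpha<\beta$ is symmetric.

Let $\alpha=\beta\le1/2$. Since $\sum_n\sum_{v\ge\log^2n}e^{-c_Iv}<\infty$, Lemma \ref{lem:fill} shows that a.s., for large $n$, every run of length $v\ge\log^2n$ ending at order $n$ leaves at least $c_Iv$ waiting orders in $I$.

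Take a large index $n'$. If the last $\lceil\log^2n'\rceil$ orders form a run, then $I$ is occupied after order $n'$. Otherwise there is a switch $n$ with $0<n'-n\le\lceil\log^2n'\rceil$. Apply Proposition \ref{prop:switch}(2) with $K=\lceil2/c_I\rceil$. It gives a run of length $v\ge n^{1/8}$, which leaves at least $c_Iv$ orders in $I$. The number of later orders up to $n'$ is at most
\[
v/K+\lceil\log^2n'\rceil<c_Iv,
\]
and each of them removes at most one waiting order. So $I$ is again occupied.

Thus every rational interval is occupied at all large times. Since $(b(t),a(t))$ contains no orders, its length tends to $0$. This proves (1).

For (3), note that a buy never lowers $m$ and a sell never raises it. So the variation of $m$ over a run is at most $1$, and $V_q(t)\le V_1(t)$ is at most one plus the number of switches up to time $t$. The upper bound follows from Proposition \ref{prop:switch}(1) if $\alpha<1$, and from \eqref{eq:growth} if $\alpha=1$.

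If $\alpha\le1/2$, the lower bound holds because $V_q$ is non-decreasing and eventually positive. If $\alpha>1/2$, it follows from $V_q\ge\eps^qJ_\eps$ and part (2), on letting $\kappa\uparrow2\alpha-1$.
\end{proof}

\section{Example: the price impact of a burst of orders}\label{sec:example}

Empirically, a sequence of buy orders of total volume $v$ moves the price by about $\sqrt v$. T\'oth et al.\ \cite{Toth} explain this by a latent order book whose density vanishes linearly at the price, and Donier et al.\ \cite{Donier} derive such a profile from the diffusion of reservation prices. In our model orders do not move, but a linear profile is left behind by the preceding burst.

\begin{proposition}\label{prop:sqrt}
In the setting of Theorem \ref{thm:fluid}, let $t_0<t_1<t_2$ satisfy
\[
y^+(t_0)>0,\qquad y^+(t_0,t_1]=0<y^-(t_0,t_1],\qquad y^-(t_1,t_2]=0,
\]
and suppose that $y^+(t_1,t]>0$ for $t>t_1$. Then there is $\Lambda\in(0,\infty)$ such that
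\[
p(t)-p(t_1)\sim\Lambda\sqrt{y^+(t_1,t]}\qquad\text{as }t\downarrow t_1 .
\]
\end{proposition}

\begin{proof}
No time in $[t_1,t_2]$ is balanced, so $p$ is defined and continuous there. It takes values in $(0,1)$ by Proposition \ref{prop:shape}. Put $p_*=p(t_1)$.

On $[t_0,t_1]$ the function $\lp$ is non-increasing. Hence the measure
\[
\fB_{t_0}-\fB_{t_1}=\int_{t_0}^{t_1}S(p(s))\,\delta_{p(s)}\,dy^-(s)
\]
is carried by $[p_*,1]$, while $\fB_{t_1}$ is carried by $[0,p_*]$. Neither has atoms. So the image under $p$ of $dy^-$ restricted to $(t_0,t_1]$ is $\mathbf 1_{\{z>p_*\}}\fB_{t_0}(dz)/S(z)$.

This measure is non-zero, so $\lp(t_0)>p_*$. By \eqref{eq:shape}, the density of $\fB_{t_0}$ is $f_+$ times a non-increasing function. It therefore has a right limit $\ell\in(0,\infty)$ at $p_*$.

There are no asks below $\lp(t_0)$ at time $t_0$. By \eqref{eq:fluid}, the density of $\fA_{t_1}$ just above $p_*$ is
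\[
f_-(x)\int_{p_*}^x\frac{\fB_{t_0}(dz)}{S(z)}\sim\frac{\ell f_-(p_*)}{S(p_*)}\,(x-p_*).
\]
The same identification of the image measure, now for the buy orders in $(t_1,t]$, gives
\[
y^+(t_1,t]=\int_{p_*}^{p(t)}\frac{\fA_{t_1}(dx)}{D(x)}\sim\frac{\ell f_-(p_*)}{2S(p_*)D(p_*)}\,(p(t)-p_*)^2 .\qedhere
\]
\end{proof}

For the clocks \eqref{eq:clocks} with any $\alpha<1$, the hypotheses hold a.s.\ for every complementary interval $(t_0,t_1)$ of $\cR^+$ that meets $\cR^-$, because $t_1\notin\cR^-$. So the square-root law applies each time buying resumes after a pause during which there was selling.

\appendix
\section{Auxiliary results}\label{app}

A \emph{$\theta$-stable set}, for $\theta\in(0,1)$, is the closed range of a $\theta$-stable subordinator. It is the support of $dY_\theta$. A closed, progressively measurable random set containing $0$ is \emph{regenerative} if it starts afresh, independently of the past, at every finite stopping time that belongs to it and is not isolated on the right. Parts (1) and (2) below can be found in \cite{BertoinSub}. For part (3) see \cite{Hawkes,FFS,BertoinInt}.

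\begin{theorem}\label{thm:sets}
\leavevmode
\begin{enumerate}
\item A $\theta$-stable set $\cR$ is regenerative, and $Y_\theta$ starts afresh with it. It has Hausdorff dimension $\theta$ a.s. Moreover $\P(t\in\cR)=0$ for each $t>0$, and $\P(\min(\cR\cap[1,\infty))>x)\sim cx^{-\theta}$ as $x\to\infty$.
\item A regenerative set without isolated points, whose law is scale invariant, is either $[0,\infty)$ or a $\theta$-stable set for some $\theta\in(0,1)$.
\item The intersection of two independent $\alpha$-stable sets is a.s.\ $\{0\}$ if $\alpha\le1/2$, and is a $(2\alpha-1)$-stable set if $\alpha>1/2$.
\end{enumerate}
\end{theorem}

The next result is used only for Theorem \ref{thm:price}(3).

\begin{theorem}[Corollary 2.4 and Theorem 2.12 in \cite{GSV}]\label{thm:GSV}
Let $\alpha\in(0,1)$. Keeping each point of an $\mathrm{FPP}(\alpha,\lambda)$ independently with probability $\rho>0$ gives an $\mathrm{FPP}(\alpha,\lambda\rho^{1/\alpha})$. If $N,N'$ are independent FPPs of index $\alpha$ with arbitrary scales, then a.s.\ $\Phi(N-N')$ vanishes at arbitrarily large times.
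\end{theorem}

\end{document}
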